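# Minimax Rates for Deconfounding Time Series, for Every Covariate Path

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a linear causal effect between two time series when a hidden confounder is active at no more than $c_n$ unknown frequencies. For this problem, Schur and Peters proved the error bound $(c_n\log(n/c_n)/n)^{1/4}$ and, under an additional eigenvalue condition, the bound $(c_n\log(n/c_n)/n)^{1/2}$. We determine the minimax error. For one covariate we give an explicit formula that is correct up to universal constants for every covariate path, every sample size and every $c_n$. For several covariates, our upper and lower bounds match up to a constant factor in the error and a factor $1+\varepsilon$ in $c_n$. Under the two sets of covariate assumptions of Schur and Peters, the optimal rates are $(\log(2c_n)/n)^{1/2}$ and $(n\log(2c_n))^{-1/2}$. For an Ornstein–Uhlenbeck covariate and a non-random set of confounded frequencies, uniformly consistent estimation is possible if and only if $c_n=o(\sqrt n\log^2 n)$.

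**Keywords:** causal inference, confounding, deconvolution, minimax rates, robust regression, time series

## 1 Introduction and Related Work

A regression between two time series is biased when a hidden process drives both. If that process occupies only a few frequencies, the remaining frequencies still carry information about the causal effect. Schur and Peters (2024) turn this observation into the method DecoR, which transforms the data and treats the confounded frequencies as outliers. Their main theorems assume that the covariate is bounded away from degeneracy at $2c_n+d$ frequencies, where $d$ is its dimension. With exhaustive search and $d=1$, they obtain the rate $(c_n\log(n/c_n)/n)^{1/4}$. With Torrent (Bhatia et al., 2015) and a further eigenvalue condition, they obtain $(c_n\log(n/c_n)/n)^{1/2}$.

These results do not say which error is achievable. Moreover, for covariates with bounded second moments their assumptions force $c_n$ to stay bounded (see Section 4.1). The difficulty is that the spectral coefficients of a typical process differ by orders of magnitude, and the confounder may occupy the largest ones. In this paper we compute the minimax error as a function of these coefficients, without assumptions on them.

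A confounder that is independent of the noise produces *mean-shift* outliers. The closest result is due to Kotekal and Gao (2025), who find the minimax rate for a Gaussian location parameter under any number of such outliers. In our terms this is the design $(1,\dots,1)^\top$, and Theorem 1 extends their known-variance rate to all one-dimensional designs. The idea that deconvolution gains a logarithmic factor over the median comes from this literature; see also Cai and Jin (2010), Carpentier et al. (2021) and, for general noise laws, Diakonikolas et al. (2026b).

For regression with corrupted responses, see She and Owen (2011) and Dalalyan and Thompson (2019). Diakonikolas et al. (2026a) obtain sharp rates for Gaussian designs with randomly placed outliers. We use their idea of retaining only unusually large covariates in Section 4.1. Work on spatial confounding, such as Guan et al. (2023) and Datta and Stein (2025), relies on differences in scale or smoothness rather than on sparsity.

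The proofs use several established tools:

- estimators built from pairwise tests (Le Cam, 1973), with sign statistics as in regression depth (Rousseeuw and Hubert, 1999);
- deconvolution kernels (Stefanski and Carroll, 1990);
- cloning of Gaussian observations (Nemirovski, 2000);
- priors with matching moments (Cai and Low, 2011);
- barycentric spanners (Awerbuch and Kleinberg, 2008).

What we add is a choice of scores and priors, frequency by frequency, under which the upper and the lower bound use exactly the same number of outliers.

Section 2 describes the model and the estimator. Section 3 contains the results for regression, and Section 4 applies them to time series. All proofs are in the appendix.

## 2 Deconfounding in a Sparse Basis

**Setting 1.** Let $t_1,\dots,t_n\in[0,1]$, and let $\phi_1,\dots,\phi_n$ be known functions with $\frac1n\sum_j\phi_k(t_j)\phi_l(t_j)=\mathbb 1\{k=l\}$. At the times $t_j$ we observe $X_t\in\mathbb R^d$ and
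$$Y_t=X_t^\top\beta+U_t+\eta_t .$$
The $\eta_{t_j}$ are i.i.d. $\mathcal N(0,\sigma_\eta^2)$ with $\sigma_\eta>0$, and they are independent of $(X,U)$. For a process $W$, let $W^n_\phi$ be the matrix with rows $\frac1n\sum_jW_{t_j}^\top\phi_k(t_j)$, $k\le n$. We assume that $U^n_\phi$ vanishes outside an unknown set $G_n$ with $|G_n|\le c_n$, where $c_n\ge1$ is known.

The dependence between $X$ and $U$ is unrestricted. The transformation is invertible and gives
$$Y^n_\phi=X^n_\phi\beta+U^n_\phi+\eta^n_\phi,\qquad \eta^n_\phi\sim\mathcal N\big(0,(\sigma_\eta^2/n)I_n\big).\tag{1}$$
Like DecoR, we estimate $\beta$ by a robust regression in (1).

### 2.1 Robust Regression by Pairwise Comparisons

Let $X$ be a design matrix with rows $x_i^\top$, and let $Y$ be a response with noise level $\sigma$. The following procedure takes an integer $J$, a radius $r$ and odd score functions $g_{i,v}=g_{i,-v}$. These depend only on $X$ and the bound on the number of outliers, and they are specified in the proofs.

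**Algorithm 1.**

1. Draw $W^{(1)},\dots,W^{(J)}$ i.i.d. from $\mathcal N(0,I_n)$, with average $\bar W$. Set $Y^{(j)}=Y/(\sigma\sqrt J)+W^{(j)}-\bar W$.
2. For $b,v\in\mathbb R^d$ define
$$T(b,v)=\frac1J\sum_{j=1}^J\sum_{i=1}^n\operatorname{sgn}(x_i^\top v)\,g_{i,v}\big(Y_i^{(j)}-x_i^\top b\big).$$
3. Choose $b$ such that $T(b+v,v)\le0$ for all $\|v\|_2\ge r$, or $b=0$ if there is none. Return $\sigma\sqrt J\,b$.

Step 1 produces independent copies of the rescaled data, each with unit noise variance. A positive value of $T(b,v)$ favours $b+v$ over $b-v$. Step 3 thus selects a point that loses to no distant competitor.

## 3 Minimax Guarantees for Robust Regression

**Setting 2.** We observe $Y=X\beta+o+\sigma Z$ with $Z\sim\mathcal N(0,I_n)$. The matrix $X\in\mathbb R^{n\times d}$, the level $\sigma>0$ and the integer $c\ge0$ are known. The vectors $\beta$ and $o$ are unknown and deterministic, and $o$ has at most $c$ non-zero entries.

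The minimax error, over possibly randomized estimators, is
$$R_\delta(X,c)=\inf\Big\{r>0:\ \exists\,\hat\beta\ \text{ with }\ \sup_{\beta,o}\mathbb P\big[\|\hat\beta-\beta\|_2>r\big]\le\delta\Big\}.$$
For $a\in\mathbb R$ and real $m\ge1$, define
$$\psi_m(a)=\min\Big\{1,\,|a|\sqrt{\log(1+m^2a^2)}\Big\},\qquad V(a)=e^{a^{-2}-a^2},\qquad \zeta_m(a)=\min\{1,V(a)/m\},$$
with $V(0)=\infty$. For $x\in\mathbb R^n$, let $x_{(1)}\ge x_{(2)}\ge\dots$ be the ordered absolute values of its entries, with $x_{(i)}=0$ for $i>n$.

### 3.1 Guarantees for One Covariate

For $x\in\mathbb R^n$, let $\rho_c(x)$ be the infimum of all $t>0$ for which some $m\ge1$ satisfies
$$\sum_{i\le2c}\zeta_m(tx_{(i)})\ \le\ m\ \le\ \sum_{i>2c}\psi_m(tx_{(i)}).\tag{2}$$
Condition (2) is preserved when $t$ increases. The value $\rho_c(x)$ is finite exactly when $x_{(2c+1)}>0$.

**Theorem 1 (Minimax error for every design).** *There is a universal constant $K$ such that, in Setting 2 with $d=1$, for all $n$, $X$, $c$ and $\delta\in(0,1/4]$,*
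$$K^{-1}\sigma\rho_c(X)\ \le\ R_\delta(X,c)\ \le\ K\sqrt{\log(1/\delta)}\;\sigma\rho_c(X).$$
*One estimator attains the upper bound for all $\delta$.*

The proof is in Appendix A.2. To interpret (2), note that two competing values of $\beta$ have $2c$ outliers between them, enough to cover the $2c$ strongest rows. The right-hand sum measures how many more outliers would be needed to conceal the other rows. The left-hand sum measures how many can be saved on the strongest rows because of the noise.

For $c=0$, the theorem gives the least squares rate $\sigma/\|X\|_2$. For $X=(1,\dots,1)^\top$, condition (2) reads $2c\,\zeta_m(t)\le m\le(n-2c)\psi_m(t)$, which yields the four regimes of Kotekal and Gao (2025).

### 3.2 Guarantees for Several Covariates

For real $k\ge1$, put $\Psi_k(a)=\sum_i\psi_k(a_i)$ and
$$\omega_k(X)=\sup\{\|v\|_2:\ \Psi_k(Xv)<k\}.$$

**Theorem 2.** *Assume Setting 2 with $c\ge1$, and let $\varepsilon\in(0,1]$ and $\delta\in(0,1/4]$. Then*
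$$K^{-1}\sigma\,\omega_{2c}(X)\ \le\ R_\delta(X,c)\ \le\ K_\varepsilon\,d^{3/2}\sqrt{\log(1/\delta)}\;\sigma\,\omega_{(2+\varepsilon)c}(X),$$
*where $K$ is universal and $K_\varepsilon$ depends only on $\varepsilon$. One estimator attains the upper bound for all $\delta$.*

The proof is in Appendix A.3. For fixed $d$, the two bounds have the same order whenever $\omega_{(2+\varepsilon)c}(X)\lesssim\omega_{2c}(X)$. One cannot remove $\varepsilon$ simply by applying Theorem 1 in each direction, as Appendix B shows.

The next result covers designs close to non-identifiability. Let $\gamma_c(X)=\min_{\|v\|_2=1}(Xv)_{(2c+1)}$. Repeat the following step $2c+1$ times: among the rows not yet selected, select a basis of their span that has maximal volume. Let $S$ be the set of selected rows. Let $\hat\beta_{\rm Q}$ minimize the $(c+1)$-th largest absolute residual in $S$. This is a least quantile estimator (Rousseeuw, 1984), applied after peeling in the manner of Agarwal et al. (2008).

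**Theorem 3.** *Assume Setting 2 and $\gamma_c(X)>0$. With probability at least $1-\delta$,*
$$\|\hat\beta_{\rm Q}-\beta\|_2\le\frac{2d\,\sigma\sqrt{2\log(2d(2c+1)/\delta)}}{\gamma_c(X)}.$$
*This remains true if $o$ depends on $Z$. The estimator does not use $\sigma$ and can be computed in $n^{O(d)}$ operations.*

The proof is in Appendix A.4.

## 4 Guarantees for Deconfounding

Conditionally on $(X,U)$, model (1) is Setting 2 with $\sigma=\sigma_\eta/\sqrt n$. Conversely, every sparse vector $o$ arises from the confounder $U=\sum_ko_k\phi_k$. Theorems 1 and 2 therefore describe the time series problem for each covariate path. In particular, for $d=1$ its minimax error is of order
$$\frac{\sigma_\eta}{\sqrt n}\,\rho_{c_n}(X^n_\phi).$$

We now specialize to the hypotheses of Schur and Peters (2024), with $d$ fixed.

**Assumption 1.** For each $\delta>0$ there is $c'>0$ such that, for all large $n$, the following holds with probability at least $1-\delta$. Some $2c_n+d$ rows of $X^n_\phi$ have the property that every matrix $M$ formed by $d$ of them satisfies $\lambda_{\min}(M^\top M)\ge c'$.

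**Assumption 2.** With probability tending to one, every $S\subseteq\{1,\dots,n\}$ with $|S|=n-c_n$ satisfies
$$\big\|(X^n_\phi)_{S\triangle G_n^{\mathsf c}}\big\|_2^2<\tfrac12\lambda_{\min}\big((X^n_\phi)_S^\top(X^n_\phi)_S\big).$$

Assumption 1 is their Assumption 2(ii), read simultaneously over all choices of $d$ rows, which is how their proofs use it. Assumption 2 is the additional condition in their theorem on Torrent.

**Theorem 4 (Optimal convergence rates).** *Assume Setting 1.*

*(i) Under Assumption 1, the estimator of Theorem 3 applied to (1) satisfies*
$$\|\hat\beta-\beta\|_2\in\mathcal O_{\mathbb P}\Big(\sigma_\eta\sqrt{\log(2c_n)/n}\Big).$$

*(ii) Under Assumptions 1 and 2, the estimator of Theorem 2 with $\varepsilon=1/2$ satisfies*
$$\|\hat\beta-\beta\|_2\in\mathcal O_{\mathbb P}\Big(\sigma_\eta\big/\sqrt{n\log(2c_n)}\Big).$$

*(iii) Both rates are optimal. Let $n\ge2c_n+1$ in case (i) and $n\ge6c_n$ in case (ii). Then there is a covariate path with $d=1$ that satisfies the respective conditions with $c'=1$, for every $G_n$, and whose minimax error $R_{1/4}$ is at least a universal constant times the stated rate.*

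The proof is in Appendix A.5. Part (i) already improves both main theorems of Schur and Peters. It holds in every fixed dimension, runs in polynomial time, and needs neither Assumption 2 nor knowledge of $\sigma_\eta$. For bounded $c_n$ it gives the parametric rate. Part (ii) uses $\sigma_\eta$.

### 4.1 Example: Ornstein–Uhlenbeck Processes

By Parseval's identity, Assumption 1 implies $\frac1n\sum_j\|X_{t_j}\|_2^2\ge(2c_n+1)c'/d$ with high probability. A process with bounded second moments can therefore satisfy it only if $c_n$ is bounded. Theorems 1 and 2 have no such restriction.

Let $X$ be a centred Gaussian process with known covariance $s^2e^{-\lambda|t-t'|}$, where $s,\lambda>0$. Take $t_j=(j-\frac12)/n$ and the cosine basis $\phi_1=1$, $\phi_k(t)=\sqrt2\cos(\pi(k-1)t)$. Schur and Peters take the set $G_n$ to be non-random. Let $R^*_n$ be the minimax error at level $\delta=1/5$ under this restriction, with the probability also taken over $X$.

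**Proposition 1.** *Let $n^\alpha\le c_n\le n^{1-\alpha}$ for some $\alpha>0$. Then, with constants depending only on $\alpha$, $s$ and $\lambda$,*
$$R^*_n\asymp\frac{\sigma_\eta\,c_n}{\sqrt n\,\log^2n}\qquad\text{and}\qquad R_{1/5}(X^n_\phi,c_n)\asymp\frac{\sigma_\eta\,c_n}{\sqrt n\,\log^{3/2}n}.$$
*The first relation holds for large $n$, and the second with probability tending to one.*

The proof is in Appendix A.6. Minimax errors are monotone in $c_n$. Hence, for arbitrary sequences $c_n$, uniformly consistent estimation with non-random $G_n$ is possible if and only if $c_n=o(\sqrt n\log^2n)$. If the confounded frequencies may depend on the path of $X$, the threshold is $\sqrt n\log^{3/2}n$. In particular, no method is uniformly consistent when a constant fraction of the frequencies is confounded.

## 5 Summary and Future Work

We have determined the minimax error of sparse deconfounding for every path of a single covariate. For several covariates the characterization loses a factor $1+\varepsilon$ in the number of confounded frequencies, and we do not know an exact formula. The estimators of Theorems 1 and 2 use the noise level, and we have not studied their computational cost. Adaptation to unknown $\sigma_\eta$ and $c_n$ for arbitrary designs is a natural next question.

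## A Proofs

Unless stated otherwise, $C$ is a universal constant that may change from line to line. We write $\varphi$ for the standard normal density, $\bar g=g*\varphi$, and $\|\nu\|$ for the total variation norm of a signed measure. The function $\psi_m(a)$ is nondecreasing in $|a|$ and in $m$. The ratio $\psi_m(a)/a^2$ is nonincreasing in $|a|$, and $\psi_m(a)/m$ is nonincreasing in $m$.

### A.1 Lemmas

**Lemma 1.** *Suppose that, whenever the $Y^{(j)}$ are i.i.d. $\mathcal N(X\beta+o,I_n)$ and $o$ has at most $c$ non-zero entries, the event*
$$T(\beta-v,v)>0\quad\text{for all }\|v\|_2\ge r\tag{3}$$
*has probability at least $3/4$. Then there is an estimator in Setting 2 that, for every $\delta\le1/4$, has error at most $C\sigma r\sqrt{J\log(1/\delta)}$ with probability at least $1-\delta$.*

*Proof.* On (3) we have $T(\beta+v,v)=-T(\beta+v,-v)<0$, so $\beta$ qualifies in Step 3. If $\|b-\beta\|_2\ge2r$, then $v=(\beta-b)/2$ gives $T(b+v,v)=T(\beta-v,v)>0$, so $b$ does not qualify. Undoing the scaling, Algorithm 1 has error at most $2\sigma r\sqrt J$ with probability at least $3/4$.

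As in Step 1, generate $N$ independent copies of the data with noise level $\sigma\sqrt N$, and run the algorithm on each. Select an output that is within $4\sigma r\sqrt{JN}$ of more than half of the outputs. By Hoeffding's inequality, the ball $B_N$ of radius $6\sigma r\sqrt{JN}$ around it contains $\beta$ with probability at least $1-e^{-N/8}$.

As in Devroye et al. (2016), return a point of $\bigcap_{N\ge N_0}B_N$ for the smallest $N_0$ that makes this set non-empty. For each $N$, both this point and $\beta$ lie in $B_N$ with probability at least $1-9e^{-N/8}$. ∎

**Lemma 2.** *Let $W_i$ be finitely many independent real random variables, let $x_i\in\mathbb R^d$, and let $g_i=\operatorname{sgn}*\nu_i$ for finite signed measures $\nu_i$. Suppose that either $e_i(v)=\operatorname{sgn}(x_i^\top v)$ for all $i$, or all $e_i$ are continuous nonincreasing functions from an interval to $[0,1]$. Then*
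$$\mathbb E\sup_{b,v}\Big|\sum_ie_i(v)\big\{g_i(W_i-x_i^\top b)-\mathbb Eg_i(W_i-x_i^\top b)\big\}\Big|\le C\Big(d\sum_i\|\nu_i\|^2\Big)^{1/2}.$$

*Proof.* Symmetrize with Rademacher signs $\epsilon_i$. Write $g_i(y)=\|\nu_i\|\,\mathbb E[\xi_i\operatorname{sgn}(y-u_i)]$, where $u_i\sim|\nu_i|/\|\nu_i\|$ and $\xi_i$ is the sign of $\nu_i$ at $u_i$. In the second case, also write $e_i(v)=\mathbb P[v\le s_i]$ with an independent $s_i\in[-\infty,\infty]$. By Jensen's inequality we may move these expectations outside the supremum and condition on everything except the $\epsilon_i$.

It remains to bound $\mathbb E\sup_f|\sum_i\epsilon_i\|\nu_i\|f(i)|$. Each $f$ is a signed sum of at most four indicators of sets $E\cap E'$, where $E$ and $E'$ range over classes of VC dimension $O(d)$. For every probability measure $Q$, the $L^2(Q)$-covering numbers of these functions at radius $u\le1$ are thus at most $(2/u)^{Cd}$ (Vershynin, 2018, Theorem 8.3.18). Apply Dudley's inequality with $Q\{i\}\propto\|\nu_i\|^2$. ∎

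**Lemma 3.** *Let $F(t)=\#\{i:W_i\le t\}$ for finitely many independent $W_i$ with continuous laws, and let $\Lambda>0$. Then both*
$$\sup_{t:\,\mathbb EF(t)\le\Lambda}|F(t)-\mathbb EF(t)|\qquad\text{and}\qquad\sup_t\big(\min\{\mathbb EF(t),\Lambda\}-F(t)\big)_+$$
*have expectation at most $4\sqrt\Lambda$. The same holds if "$W_i\le t$" is made strict or reversed.*

*Proof.* Let $t_1=\sup\{t:\mathbb EF(t)\le\Lambda\}$. After symmetrization and conditioning on the $W_i$, the first supremum is the maximum modulus of a simple random walk with $F(t_1)$ steps. Doob's inequality gives the bound $4\,\mathbb E\sqrt{F(t_1)}\le4\sqrt\Lambda$. For $t>t_1$ we have $\Lambda-F(t)\le\mathbb EF(t_1)-F(t_1)$, so the second supremum is at most the first. ∎

Fix an even Schwartz probability density $p$ with $p(0)>0$ whose Fourier transform is supported in $[-1/8,1/8]$. For example, square the inverse transform of a smooth, even, non-negative bump and normalize. Let $\mu_2=\int u^2p(u)\,du$ and $q(u)=u^2p(u)/\mu_2$. Then $q$ is an even Schwartz density whose transform is supported in the same interval.

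**Lemma 4.** *(a) For $h\in\{p,q\}$ and $f\ge1$, there is an even signed density $\nu_{h,f}$ with $(\nu_{h,f}*\varphi)(u)=fh(fu)$ and $\|\nu_{h,f}\|^2\le Ce^{f^2/32}$.*

*(b) For $z\ge0$ and $m\ge1$, there is an odd score $g=\operatorname{sgn}*\nu$ with $\|\nu\|^2\le Cm\,\psi_m(z)$, $|\bar g|\le1$ and*
$$\bar g(ta)\ge(1-\varepsilon)\min\{1,4\psi_m(a)\}\qquad\text{for all }0\le a\le z,\ \varepsilon\in(0,1),\ t\ge t_\varepsilon.$$
*Here $t_\varepsilon$ depends only on $\varepsilon$.*

*Proof.* (a) Take $\hat\nu(s)=\hat h(s/f)e^{s^2/2}$. By Cauchy–Schwarz and Plancherel,
$$\|\nu\|\le C(\|\hat\nu\|_2+\|\hat\nu'\|_2)\le Cf^{3/2}e^{f^2/128}.$$

(b) Put $y=m\min\{z,1\}$, $\ell=\sqrt{\log(1+y^2)}$, $w=\min\{1,4\ell\}$, $f=\max\{1,\ell\}$ and $\nu=w\nu_{p,f}$. Treating $y\le1$ and $y>1$ separately, we get
$$\|\nu\|^2\le C\min\{1,\ell^2\}\sqrt{1+y^2}\le C\min\{m,y\ell\}\le Cm\,\psi_m(z).$$
We have $\bar g(\theta)=wP(f\theta)$, where $P(u)=\int_{-u}^up$. Since $p(0)>0$, there is $b_\varepsilon>0$ with $P(u)\ge\min\{1-\varepsilon,b_\varepsilon u\}$ for $u\ge0$.

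If $a\le1$, then $\psi_m(a)\le a\ell\le\ell$. If $a>1$, then $\ell>1/2$. In both cases $w\ge\min\{1,4\psi_m(a)\}$ and $a\ell\ge\psi_m(a)/2$. As $wf\ge\ell$, the choice $t_\varepsilon=8/b_\varepsilon$ works. ∎

Let $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. This quantity is subadditive over products, and $\mathsf H$ bounds the total variation distance.

**Lemma 5.** *Let $a,L\ge0$ satisfy $\pi:=3a\sqrt L\le1/4$, and let $0\le h\le1-\pi$. There are probability measures $\mu^0,\mu^1$ with $\mu^0\{0\}\ge1-h\pi$, $\mu^1\{a\}\ge h$ and*
$$\mathsf H^2(\mu^0*\varphi,\mu^1*\varphi)\le Ch^2(e^{a^2}-1)e^{-L}.$$

*Proof.* We first find a signed measure $\tau$ of total mass zero, with $\|\tau\|\le5a\sqrt L$, such that $\nu=\delta_a-\delta_0-\tau$ satisfies
$$\int(\nu*\varphi)^2/\varphi\le C(e^{a^2}-1)e^{-L}.\tag{4}$$
Let $D=\lfloor L\rfloor$. If $D=0$, take $\tau=0$.

Otherwise let $B=\sqrt D/4$, so that $a\le B/2$. For a polynomial $f$ of degree at most $D$ that is bounded by $1$ on $[-B,B]$, Bernstein's inequality gives $|f'(u)|\le D/\sqrt{B^2-u^2}$. Hence $|f(a)-f(0)|\le5a\sqrt D$. By the Hahn–Banach and Riesz theorems, some $\tau$ on $[-B,B]$ with $\|\tau\|\le5a\sqrt D$ represents $f\mapsto f(a)-f(0)$ on polynomials of degree at most $D$.

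The moments $\nu_j$ of $\nu$ vanish for $j\le D$, and $|\nu_j|\le9a\sqrt DB^j$ for $j>D$. Therefore
$$\int\frac{(\nu*\varphi)^2}{\varphi}=\sum_j\frac{\nu_j^2}{j!}\le81a^2D\sum_{j>D}(e/16)^j\le Ca^2e^{-L},$$
which proves (4).

Let $\pi_0=\|\tau\|/2\le\pi$, and set
$$\mu^0=(1-h\pi_0)\delta_0+h\tau^+,\qquad\mu^1=(1-h-h\pi_0)\delta_0+h\delta_a+h\tau^-.$$
These are probability measures with $\mu^1-\mu^0=h\nu$ and $\mu^0*\varphi\ge\varphi/2$. The claim follows from (4), since $\mathsf H^2$ is at most the $\chi^2$-divergence. ∎

### A.2 Proof of Theorem 1

After changing signs and reordering, assume $x_1\ge\dots\ge x_n\ge0$. Call $i\le2c$ the *head* and $i>2c$ the *tail*. If $x_{(2c+1)}=0$, then every $X\beta$ is a difference of two vectors with at most $c$ non-zero entries, so $R_\delta=\rho_c=\infty$. Assume from now on that $x_{2c+1}>0$.

#### Upper bound

Rescale $X$ so that (2) holds for $t=1$ and some $m$. By Lemma 1, it suffices to prove (3) with universal $J$ and $r$. We take $r=\max\{3,\sqrt{2\mu_2},t_{1/2}\}$, with $t_{1/2}$ from Lemma 4, and write $t=|v|\ge r$.

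*Step 1: selecting rows.* Let $A$ be the set of head indices with $V(x_i)<m$ or $\psi_m(x_i)\ge1/4$. Let $B$ be an initial segment of the tail with $m\le\sum_B\psi_m(x_i)\le2m$. All other rows get the score zero. Put $s_i=1$ on $A$ and $s_i=\min\{1/2,2\psi_m(x_i)\}$ on $B$. We claim that
$$\sum_{i\in A\cup B}s_i\ge2c+m/2.\tag{5}$$
If $A$ is the whole head, this follows from $s_i\ge\psi_m(x_i)/2$ on $B$. Otherwise $\psi_m(x_i)<1/4$ on the whole tail, so $\sum_Bs_i\ge2m$. Every head index outside $A$ has $\zeta_m(x_i)=1$, so there are at most $m$ of them. This proves (5).

*Step 2: scores.* We construct odd scores with
$$|\bar g_{i,t}|\le1\qquad\text{and}\qquad\bar g_{i,t}(tx_i)\ge s_i.\tag{6}$$
For $i\in B$, take the score of Lemma 4(b) with $z=x_i$. Split $A$ into $A_0=\{i\in A:x_i\le1\}$ and $A_1=A\setminus A_0$, and define
$$\begin{array}{llll}
i\in A_0:&\nu_i=\nu_{p,1/x_i},&\nu_i'=\nu_{q,1/x_i},&\lambda_i(t)=\mu_2/t^2,\\[2pt]
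i\in A_1:&\nu_i=\delta_0,&\nu_i'=\mathcal N(0,3),&\lambda_i(t)=2e^{-3t^2x_i^2/8}.
\end{array}$$
In both cases $\lambda_i(t)\le1/2$. The even function $k_{i,t}=(\nu_i-\lambda_i(t)\nu_i')*\varphi$ is non-negative on $[-tx_i,tx_i]$, is non-positive elsewhere, and has integral $1-\lambda_i(t)$. Hence $N_i(t)=\int(k_{i,t})_+$ lies in $[1-\lambda_i(t),1]$ and is nondecreasing in $t$. Set
$$g_{i,t}=\operatorname{sgn}*(\nu_i-\lambda_i(t)\nu_i')/N_i(t).$$
Then $\bar g_{i,t}(\theta)=N_i(t)^{-1}\int_{-\theta}^\theta k_{i,t}$. This function rises from $0$ to $1$ on $[0,tx_i]$ and then decreases to a non-negative limit. This proves (6).

*Step 3: the regular terms.* For $i\in A_1$ we have $V(x_i)=m\zeta_m(x_i)$, so $\sum_{A_1}V(x_i)\le m^2$. Since $t\ge3$, also $\lambda_i(t)\le V(x_i)/4$. Write $g_{i,t}=\operatorname{sgn}+r_{i,t}$, where
$$r_{i,t}=(1/N_i(t)-1)\operatorname{sgn}-(\lambda_i(t)/N_i(t))\operatorname{sgn}*\nu_i'.$$
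Both coefficients are nonincreasing in $t$ and lie in $[0,V(x_i)/2]$. In particular, $\sum_{A_1}\|r_{i,t}\|_\infty\le m^2$.

For $i\in A_0$, the coefficients $1/N_i(t)$ and $\lambda_i(t)/N_i(t)$ are nonincreasing and at most $2$. Moreover,
$$\|\nu_i\|^2+\|\nu_i'\|^2\le Ce^{1/(32x_i^2)}\le Cm\,\zeta_m(x_i).$$
If $V(x_i)<m$, the last step follows from $e^{1/x_i^2}\le eV(x_i)$. Otherwise $\zeta_m(x_i)=1$ and $\psi_m(x_i)\ge1/4$, and the step follows from $x_i^{-2}\le16\log(1+m^2)$.

Call the scores on $B\cup A_0$ and the functions $r_{i,t}$ on $A_1$ *regular*. Each is a sum of at most two terms of the form treated in Lemma 2, and their squared norms add up to at most $Cm^2$. Let $\Delta_1$ be the supremum over $t\ge r$ of the absolute deviation of their contribution to $T(\beta-t,t)$ from its mean. Lemma 2, applied to all $J$ copies together, gives $\mathbb E\Delta_1\le Cm/\sqrt J$.

*Step 4: the sign terms.* Let $O$ be the support of $o$, and let $e_{ij}(t)=Y_i^{(j)}-x_i(\beta-t)$. Define
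$$F_0(t)=\tfrac1J\#\{(i,j):i\in A_1\setminus O,\ e_{ij}(t)\le0\},\qquad F_1(t)=\tfrac1J\#\{(i,j):i\in A_1\cap O,\ e_{ij}(t)>0\}.$$
For $t\ge r$ we have $\mathbb EF_0(t)\le\sum_{A_1}e^{-x_i^2}\le m^2$. By Lemma 3 with $\Lambda=Jm^2$, both
$$\Delta_2=\sup_{t\ge r}|F_0(t)-\mathbb EF_0(t)|\qquad\text{and}\qquad\Delta_3=\sup_{t\ge r}\big(\min\{\mathbb EF_1(t),m^2\}-F_1(t)\big)_+$$
have expectation at most $4m/\sqrt J$.

Replace the regular terms by their means, at a cost of at most $\Delta_1$. By (6), the rows in $A_1\setminus O$ then contribute at least $|A_1\setminus O|-2\Delta_2$. The rows in $A_1\cap O$ contribute at least
$$-|A_1\cap O|+2F_1(t)+\bar r(t),\qquad\text{where }\ \bar r(t)=\sum_{i\in A_1\cap O}\bar r_{i,t}(tx_i+o_i).$$
From $\bar g_{i,t}\ge-1$ we get $\bar r(t)\ge-2\,\mathbb EF_1(t)$, and Step 3 gives $\bar r(t)\ge-m^2$. These rows therefore contribute at least $-|A_1\cap O|-2\Delta_3$.

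Using (6) on $B\cup A_0$ and then (5), we obtain for all $t\ge r$
$$T(\beta-t,t)\ge\sum_{A\cup B}s_i-2|O|-\Delta_1-2\Delta_2-2\Delta_3\ge m/2-\Delta_1-2\Delta_2-2\Delta_3.$$
By Markov's inequality, the right-hand side is positive with probability at least $7/8$ for a large universal $J$. The case $v<0$ is symmetric. This proves (3).

#### Lower bound

Take $\sigma=1$, and rescale $X$ so that (2) fails at $t=1$ for every $m\ge1$. It suffices to show that $R_\delta\ge\kappa/2$ for a universal $\kappa>0$. Let $M=12800$, and let $\kappa\le1/240$ be small enough in terms of $M$. We compare $\beta=0$ with $\beta=\kappa$, and write $a_i=\kappa x_i$.

*Step 1: priors.* Under the two hypotheses, draw the means of the $Y_i$ independently from the measures $\mu_i^0$ and $\mu_i^1$ of Lemma 5, with parameters $(a_i,L_i,h_i)$ and $\pi_i=3a_i\sqrt{L_i}$. If $h_i=0$, take $\mu_i^0=\mu_i^1=\delta_0$, with no condition on $\pi_i$.

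Row $i$ is then an outlier with probability at most $h_i\pi_i$ under the first hypothesis and at most $1-h_i$ under the second. We call the sum of these two bounds the *cost* of the row. We may *flip* a row by reflecting both measures under $u\mapsto a_i-u$ and exchanging them. This exchanges the two bounds and preserves the Hellinger distance.

*Step 2: the tail.* The function $S(m)=\sum_{i>2c}\psi_m(x_i)$ is continuous and bounded. If $S(1)<1$, take $m=1$. Otherwise take $m\ge1$ with $S(m)=m$.

For tail rows put $L_i=\log(1+m^2x_i^2)$. Put $h_i=1-\pi_i$ if $\pi_i\le1/4$, and $h_i=0$ otherwise. The total cost $\Gamma$ of the tail satisfies
$$\Gamma\le\sum_{i>2c}\min\{1,12\kappa x_i\sqrt{L_i}\}\le S(m)\le m.\tag{7}$$
Rows with $h_i>0$ have $a_i\le1$. Their squared Hellinger distance is therefore at most
$$\frac{C\kappa^2x_i^2}{1+m^2x_i^2}\le\frac{C\kappa^2\psi_m(x_i)}{m},$$
where we used $y/(1+y^2)\le\sqrt{\log(1+y^2)}$. The sum over the tail is at most $C\kappa^2$.

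*Step 3: the head.* We choose the head priors so that each hypothesis has more than $c$ outliers with probability at most $1/20$. If $\Gamma\le1/20$, it suffices to take $h_i=0$ on the head and to flip $c$ of these rows.

Suppose that $\Gamma>1/20$. The first inequality in (7) excludes $S(1)<1$. Thus $S(m)=m$, and the failure of (2) gives $\sum_{i\le2c}\zeta_m(x_i)>m$. Let
$$H=\min\Big\{Mm,\ \sum_{i\le2c}\min\{1/2,M\zeta_m(x_i)\}\Big\}\ \ge\ m/2.$$
On the head, choose $0\le h_i\le\min\{1/2,M\zeta_m(x_i)\}$ with sum $H$. Take $L_i=x_i^{-2}$, so that $\pi_i=3\kappa$. Since $e^{\kappa^2y}-1\le\kappa^2e^y$ for $y\ge0$, the squared Hellinger distances on the head add up to at most
$$C\kappa^2\sum_{i\le2c}h_i^2/V(x_i)\le C\kappa^2MH/m\le C\kappa^2M^2.$$

We claim that $\Gamma\le H/M$. If $H=Mm$, this is (7). Otherwise some head row has $M\zeta_m(x_i)>1/2$. As $V$ is decreasing, all tail rows then satisfy $V(x_i)\ge m/(2M)$. For such a row there are two cases:

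- If $x_i\ge1$, then $m\le2M$ and $x_i^2\le1+\log(2M)$.
- If $0<x_i<1$, then $m\le2Me^{1/x_i^2}$, and so $x_i^2L_i\le2+\log(8M^2)$.

In both cases $x_i\sqrt{L_i}\le C_M$ for some $C_M\ge1$ depending only on $M$, and hence $x_i\sqrt{L_i}\le C_M\psi_m(x_i)$. Now (7) gives $\Gamma\le12\kappa C_Mm\le m/(2M)\le H/M$ for small $\kappa$. This proves the claim.

It follows that $H\ge M/20$, and that the total cost is $2c-(1-3\kappa)H+\Gamma\le2c-H/2$. Flip rows successively so that the sums of the outlier bounds under the two hypotheses differ by at most $1$. Under either hypothesis, the number of outliers is then dominated by a sum of independent Bernoulli variables. Its mean is at most $c-H/4+1/2$, and its variance is at most $\sum_ih_i(1-h_i)\le H+\Gamma\le2H$. By Chebyshev's inequality, it reaches $c+1$ with probability at most $32/H\le1/20$.

*Step 4: conclusion.* For small $\kappa$, the two marginal laws of $Y$ are within total variation distance $1/10$. The two error probabilities of any test therefore sum to at least $9/10$. If $R_\delta<\kappa/2$, thresholding an estimator at $\kappa/2$ would give a sum of at most $2\delta+2/20\le3/5$. This is a contradiction. ∎

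### A.3 Proof of Theorem 2

*Lower bound.* We first show that $V(a)<m$ implies $\psi_m(2a)=1$. This is clear for $|a|\ge1$. For $y=a^{-2}>1$ we have $m\ge e^{y-1}\ge y$. Hence $4m^2a^2\ge4m\ge e^y$, and the claim follows.

Suppose that a vector $a$ satisfies (2) with $t=1$. At most $m$ of its $2c$ largest entries have $V\ge m$. Therefore
$$\Psi_m(2a)\ge(2c-m)_++m=\max\{2c,m\}.$$
By the monotonicity of $\psi_m$ and of $\psi_m/m$ in $m$, this gives $\Psi_{2c}(2a)\ge2c$.

Consequently, $\Psi_{2c}(Xv)<2c$ with $v\ne0$ implies $\rho_c(Xv/\|v\|_2)\ge\|v\|_2/2$. Restrict $\beta$ to the line spanned by $v$ and apply Theorem 1.

*Upper bound.* Let $k=(2+\varepsilon)c$, and assume $\omega_k(X)<\infty$. The closure $\mathcal K$ of $\{v:\Psi_k(Xv)<k\}$ is a compact neighbourhood of $0$. Put $z_i=\max_{v\in\mathcal K}|x_i^\top v|$.

Choose $v_1,\dots,v_d\in\mathcal K$ with maximal absolute determinant. By Cramer's rule, each $v\in\mathcal K$ is a combination of them with coefficients in $[-1,1]$. Thus $z_i\le\sum_l|x_i^\top v_l|$. The function $\sqrt{\psi_k}$ is subadditive, because $\psi_k(a)/a^2$ is nonincreasing. By Cauchy–Schwarz,
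$$\sum_i\psi_k(z_i)\le d\sum_{l=1}^d\Psi_k(Xv_l)\le d^2k.$$

For row $i$, use the score of Lemma 4(b) with $z=z_i$ and $m=k$. Lemma 2 gives
$$\mathbb E\sup_{b,v}|T(b,v)-\mathbb ET(b,v)|\le Cd^{3/2}k/\sqrt J.$$
Let $r=t_{\varepsilon/6}\,\omega_k(X)$. Every $v$ with $\|v\|_2\ge r$ can be written as $tv'$ with $v'\in\mathcal K$, $\Psi_k(Xv')=k$ and $t\ge t_{\varepsilon/6}$. An inlier contributes at least $(1-\varepsilon/6)\psi_k(x_i^\top v')$ to $\mathbb ET(\beta-v,v)$, and an outlier contributes at least $-1$. Hence
$$\mathbb ET(\beta-v,v)\ge(1-\varepsilon/6)k-2c\ge\varepsilon k/6.$$
By Markov's inequality, (3) holds with probability at least $3/4$ for $J=\lceil Cd^3/\varepsilon^2\rceil$. Lemma 1 completes the proof. ∎

### A.4 Proof of Theorem 3

Let $\gamma=\gamma_c(X)$ and $\|v\|_2=1$. We claim that at least $2c+1$ rows in $S$ satisfy $|x_i^\top v|\ge\gamma/d$. This is immediate if $S$ contains all rows with $|x_i^\top v|\ge\gamma$. Otherwise one such row is never selected. By Cramer's rule it is a combination of each of the $2c+1$ selected bases with coefficients in $[-1,1]$. Each basis then contains a row with $|x_i^\top v|\ge\gamma/d$, which proves the claim.

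Let $e=\sigma\max_{i\in S}|Z_i|$. At $\beta$, at most $c$ absolute residuals in $S$ exceed $e$. By minimality the same holds at $\hat\beta_{\rm Q}$. Thus $|x_i^\top(\hat\beta_{\rm Q}-\beta)|\le2e$ for all but at most $2c$ rows in $S$, and the claim gives $\|\hat\beta_{\rm Q}-\beta\|_2\le2de/\gamma$. A union bound over the at most $d(2c+1)$ rows in $S$ yields the stated inequality.

The bases can be found by enumeration. The objective is a minimum, over subsets of $|S|-c$ rows, of the largest absolute residual. By the claim, each subset has full rank. The corresponding linear program therefore attains its optimum at a point $(b,s)$ determined by $d+1$ equations $Y_i-x_i^\top b=\pm s$. Enumerating these points takes $n^{O(d)}$ operations. ∎

### A.5 Proof of Theorem 4

Write $c=c_n$ and $G=G_n$, and let $x_i^\top$ be the rows of $X^n_\phi$.

(i) Work on the event in Assumption 1, and let $\|v\|_2=1$. At most $d-1$ of the $2c+d$ rows can satisfy $|x_i^\top v|<\sqrt{c'/d}$. Hence $\gamma:=\gamma_c(X^n_\phi)\ge\sqrt{c'/d}$. Apply Theorem 3.

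(ii) Work on the events in both assumptions. Let $k=5c/2$, and let $v$ satisfy $\Psi_k(X^n_\phi v)<k$. Put $e(I)=\sum_{i\in I}(x_i^\top v)^2$ and $E=\{i:\psi_k(x_i^\top v)=1\}$, so that $|E|<k$.

Let $a_*$ be the smallest positive solution of $\psi_k(a)=1$. Then $y=a_*^{-2}$ satisfies $k^2=y(e^y-1)\le e^{2y}$. Hence $\psi_k(a)/a^2\ge y\ge\log k$ for $0<|a|\le a_*$, and so
$$e(E^{\mathsf c})\le k/\log k.$$

Let $Q$ consist of the $c$ indices outside $G$ with the largest $|x_i^\top v|$. Then $e(Q)\ge c\gamma^2\|v\|_2^2$ and $e(E\setminus G)\le\frac52e(Q)$. Assumption 2 with $S=Q^{\mathsf c}$ gives $2e(G)+2e(Q)\le e(Q^{\mathsf c})$, which implies $e(G^{\mathsf c})\ge3e(Q)$. Therefore
$$e(E^{\mathsf c})\ge e(G^{\mathsf c})-e(E\setminus G)\ge\tfrac12c\gamma^2\|v\|_2^2.$$
The two displays give $\omega_k(X^n_\phi)^2\le5/(\gamma^2\log k)$. Apply Theorem 2 conditionally on $(X,U)$.

(iii) Take $X=\phi_1+\dots+\phi_N$, so that $X^n_\phi$ consists of $N$ ones followed by zeros.

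For $N=2c+1$, Assumption 1 holds. Condition (2) forces $m=1$, $t\ge1$ and $V(t)\le1/(2c)$. Hence $\rho_c^2\ge\log(2c)$, and Theorem 1 applies.

For $N=6c$, Assumption 2 also holds, since its left-hand side is at most $2c$ and its right-hand side is at least $5c/2$. At $t=1/(4\sqrt{\log(1+4c^2)})$ we have $6c\,\psi_{2c}(t)<2c$. Hence $\omega_{2c}\ge t$, and Theorem 2 applies. ∎

### A.6 Proof of Proposition 1

In this proof, constants may depend on $\alpha$, $s$ and $\lambda$. Write $x=X^n_\phi$ and $c=c_n$.

*The law of $x$.* Let $\varrho=e^{-\lambda/n}$. The precision matrix of $(X_{t_j})_j$ has the quadratic form
$$\frac{\varrho\sum_j(u_{j+1}-u_j)^2+(1-\varrho)^2\sum_ju_j^2+\varrho(1-\varrho)(u_1^2+u_n^2)}{s^2(1-\varrho^2)}.$$
Put $\mathcal E(u)=n\sum_j(u_{j+1}-u_j)^2+n^{-1}\sum_ju_j^2$. Since $\max_ju_j^2\le2\mathcal E(u)$, the form is comparable to $\mathcal E(u)$. The cosine basis diagonalizes $\mathcal E$: in terms of the coefficients $u^n_\phi$, its weights are $1+4n^2\sin^2(\pi(k-1)/(2n))\asymp k^2$.

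Hence $x_k=s_k\xi_k$, where $s_k\asymp1/k$ and the $\xi_k$ are jointly Gaussian, with standard marginals and a correlation matrix $\Sigma$ satisfying $\|\Sigma\|_2\le C$. By the Schur product theorem, all entrywise powers of $\Sigma$ have norm at most $\|\Sigma\|_2$. Expanding in Hermite polynomials gives, for all square-integrable $f_k$,
$$\operatorname{Var}\sum_kf_k(\xi_k)\le C\sum_k\operatorname{Var}f_k(\xi_k).\tag{8}$$

*Upper bounds.* Let $\tau\ge1$, $\theta=\mathbb P[|\xi_1|\ge\tau]$ and $I=\{k:|\xi_k|\ge\tau\}$. Suppose that $\sqrt c\le m\le10\theta c$. We claim that, with probability tending to one,
$$\omega_m(x_I)\le t:=Lc/(\tau\log^{3/2}n)\tag{9}$$
for a large constant $L$.

Let $I'=I\cap[c,cn^{\alpha/4}]$. For $k\in I'$ and large $n$, we have $t|x_k|\ge Lc/(Ck\log^{3/2}n)$ and $mt|x_k|\ge n^{\alpha/8}$. Hence $\psi_m(tx_k)\ge Lc/(Ck\log n)$. By (8) and Chebyshev's inequality, $\sum_{I'}1/k\ge\theta\alpha\log(n)/8$ with probability tending to one. Then $\Psi_m(tx_I)\ge L\theta c/C\ge m$ for large $L$, which proves (9).

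Taking $\tau=1$ and $m=3c$, Theorem 2 gives the upper bound on $R_{1/5}(x,c)$.

For non-random $G_n$, choose $\tau\asymp\sqrt{\log n}$ such that $\theta=c^{-1/2}$. By (8), $|I\cap G_n|\le\tilde c:=\lceil2\sqrt c\rceil$ with probability tending to one, uniformly in $G_n$. Apply Theorem 2 to the rows in $I$, with $\tilde c$ outliers and $m=3\tilde c$. Then (9) gives the upper bound on $R_n^*$.

*Lower bounds.* If $\sum_k|a_k|\le c/(L\sqrt{\log n})$ for a large constant $L$, then
$$\Psi_{2c}(a)\le C\sqrt{\log n}\,\sum_k|a_k|<2c.$$
By (8), $\sum_k|x_k|\le C\log n$ with probability tending to one. On this event $\omega_{2c}(x)\gtrsim c/\log^{3/2}n$, and Theorem 2 gives the lower bound on $R_{1/5}(x,c)$.

For $R_n^*$, put $\bar x_k=C\sqrt{\log n}/k$, with $C$ so large that $|x_k|\le\bar x_k$ for all $k$ with probability tending to one. The preceding argument gives $\omega_{2c}(\bar x)\gtrsim c/\log^2n$.

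Given data $Y$ from Setting 2 with design $\bar x$ and $\sigma=\sigma_\eta/\sqrt n$, simulate an independent path $X$ and put $r_k=x_k/\bar x_k$. When all $|r_k|\le1$, form
$$Y_k'=r_kY_k+\sigma\sqrt{1-r_k^2}\,Z_k'$$
with fresh standard Gaussian variables $Z_k'$. These data follow (1) with confounder coefficients $r_ko_k$, which are supported on a non-random set of size at most $c$. An estimator with failure probability $1/5$ for the time series thus yields, for large $n$, one with failure probability at most $1/4$ for the design $\bar x$. Hence $R_n^*\ge R_{1/4}(\bar x,c)$, and Theorem 2 completes the proof. ∎

## B Additional Results

In two dimensions, the minimax error can exceed that of every one-dimensional submodel by an unbounded factor.

**Proposition 2.** *For every even $c\ge2$ there is a design with $d=2$ such that $\rho_c(Xv)\le4$ for all unit vectors $v$, while $R_{1/4}(X,c)\ge\frac{\sigma}{3}\sqrt{\log(1+c/8)}$.*

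*Proof.* Take $\sigma=1$, $N=c/2+1$ and $L$ large. The design has $c$ rows $(L,0)$, then $2c+1$ rows $(0,L)$, and for each $j=1,\dots,N$ the pair of rows $(-jL\pm1,L^3)$.

Let $v$ be a unit vector. If $|v_2|\ge1/2$, then $2c+1$ entries of $Xv$ have modulus at least $L/2$. Otherwise $|v_1|\ge1/2$, and pair $j$ has the entries $v_1\{L(L^2v_2/v_1-j)\pm1\}$. In all but at most one pair, both entries have modulus at least $L/4-1$. Every pair has an entry of modulus at least $1/2$. In either case, $(Xv)_{(2c)}\ge L/4-1$ and $(Xv)_{(2c+1)}\ge1/2$. So (2) holds with $m=1$ and $t=4$ for large $L$.

Let $s^2=\frac12\log(1+N/4)$. Let $P_0$ have $\beta=0$, with the first $c$ rows shifted to mean $sL$. Let $P_j$ have $\beta=s(1,j/L^2)^\top$, with the $c$ rows of all pairs other than $j$ shifted to mean zero. As $L\to\infty$, the difference between the mean vectors of $P_j$ and $P_0$ tends to $\pm s$ on pair $j$ and to zero elsewhere. Therefore
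$$\chi^2\Big(\frac1N\sum_{j=1}^NP_j\,\Big\|\,P_0\Big)\to\frac{e^{2s^2}-1}{N}=\frac14.$$
For large $L$ the total variation distance is thus below $1/2$. Hence $R_{1/4}(X,c)\ge s/2$, which implies the claim. ∎
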